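# The Exponential Price of Avoiding Negative Transfer in Neyman-Pearson Outlier Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a transfer procedure for outlier detection can match the better of the source-only and target-only classifiers, judged by their actual errors rather than by worst-case bounds. It cannot, even up to a very large factor. With $n$ target outliers and $e^d$ hypotheses, or majority votes over them, every procedure that exploits a perfect source has excess error at least of order $\sqrt{d/n}\,L^{-3/2}$ on some problem where the target-only classifier is *exactly optimal* with probability $1-e^{-L}$. We also show that some polynomial decay in $L$ is achievable. Consequently, the best remainder in an oracle inequality with leading constant $A$ is $\sqrt{d/n}\,(\log A)^{-\Theta(1)}$.

## 1 Introduction

When recorded outliers are few, one can borrow outliers from a related source. The risk is *negative transfer*: the resulting detector may be worse than one trained without the source. Kalan, Neugut and Kpotufe [1] study this problem in the Neyman-Pearson framework with a surrogate loss. Their procedure minimizes the source error among hypotheses whose empirical target error is within a tolerance of the best.

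Their paper addresses negative transfer in two senses. In the theorems, the tolerance grows with the complexity of the class, and the output satisfies the same *worst-case bound* as the target-only classifier. The implemented algorithm, TLNP, uses the tolerance $0.5/\sqrt n$, with no complexity term and no held-out data. In the experiments it roughly matches or beats the *actual errors* of both the target-only classifier $\hat h_T$ and the source-only classifier $\hat h_S$.

The second sense is the one that matters to a user who already has $\hat h_T$. We ask whether any procedure can guarantee it. Writing $\mathcal E$ for the target excess error, for which $A$ and $\beta$ can one have

$$
\mathbb E\,\mathcal E(\hat h)\le A\cdot\min\big\{\mathbb E\,\mathcal E(\hat h_T),\ \mathbb E\,\mathcal E(\hat h_S)\big\}+\beta \tag{1}
$$

for all distributions? Ignoring the source gives $A=1$ and $\beta\asymp\sqrt{d/n}$. Since there are only two candidates, one might expect $\beta\asymp1/\sqrt n$, at least for a large constant $A$.

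We first show that, for every constant $A$, ignoring the source already gives the optimal order of $\beta$. Even $A=n^{10}$ gains only logarithmic factors. The reason is that a sample can identify an optimal hypothesis almost certainly while hiding how good that hypothesis is.

We then show that the logarithmic gain is real. If empirical risk minimization is accurate with probability $1-e^{-L}$, it remains accurate after about $\sqrt L\,n/d$ points are removed, and these points can be used for validation. Together, the two results say that shrinking $\beta$ by a factor $G$ costs a leading constant between $\exp(\Omega(G^{2/3}))$ and $\exp(O(G^4))$. We do not determine the exact power.

## 2 Related Work

Adaptive rates for outlier transfer were obtained in [2] for the 0-1 loss, in [1] for surrogate losses, and in [3] when the normal class also shifts. They build on the transfer exponent of [4]. Hanneke and Kpotufe [5] give a general theory through moduli of transfer, and show that selection by cross-validation can miss the adaptive rates. These guarantees compare with a target-only *rate* that is valid over a family of distributions. We compare with the target-only algorithm on the distribution at hand, in the spirit of the definition of negative transfer in [6]. The obstacles to adaptation in [7, 8] involve many sources or a hierarchy of classes, whereas we have one source and one class.

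Hold-out guarantees, such as the recent one in [9], compare with a learner trained on part of the sample. The lost points cost only a constant factor in minimax risk. Our lower bound shows that no such statement holds distribution by distribution.

The closest impossibility results concern the evaluation of learning algorithms. Gastpar et al. [10] show that the error of certain algorithms cannot be estimated in overparameterized settings. Luo and Barber [11] give limits for black-box tests, and Nachum et al. [12] for $k$-fold cross-validation. Our lower bound concerns ordinary empirical risk minimization, covers $d\ll n$, applies to every procedure with output in the class, and rules out multiplicative guarantees.

Our construction borrows the idea of a sparse mixture tuned to the edge of detectability from Ingster [13] and Donoho and Jin [14]. The upper bound uses a change of measure and the known monotonicity of the expected minimum empirical risk [15]. The concentration and information inequalities we use are in [16].

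## 3 Setup

### 3.1 Neyman-Pearson Classification

Fix a level $\alpha\in(0,1/2]$ and a non-decreasing, locally Lipschitz loss $\varphi:\mathbb R\to\mathbb R_+$ with $\varphi(0)=1$. Fix $v>0$ with $\varphi(-v)\le\alpha$. Hypotheses take values in $[-v,v]$, so losses are at most $C=\varphi(v)$. The exponential loss used in the experiments of [1] is covered by $v=\log(1/\alpha)$.

**Assumption 1.** The class $\mathcal H$ satisfies one of the following.

- (a) $|\mathcal H|\le e^d$.
- (b) $\varphi(t)=\max\{0,1+t\}$, $v=1$, and $\mathcal H$ is the convex hull of at most $e^d$ functions.

Case (b) is the majority-vote example of [1]. In both cases the Rademacher complexity is $O(v\sqrt{d/n})$.

### 3.2 Transfer Learning Setup

We observe independent i.i.d. samples of sizes $n_0,n_S,n\ge1$ from the normal distribution $\mu_0$, the source outlier distribution $\mu_S$ and the target outlier distribution $\mu_T$. Put

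$$
R_0(h)=\mathbb E_{\mu_0}\varphi(h(X)),\qquad R_D(h)=\mathbb E_{\mu_D}\varphi(-h(X))\quad(D=S,T),\qquad \kappa=\sqrt{d/n}.
$$

Hats denote empirical errors. Let $h_D^*$ minimize $R_D$ over $\mathcal H$ subject to $R_0\le\alpha$, and let

$$
\mathcal E(h)=\big(R_T(h)-R_T(h_T^*)\big)_+ .
$$

For a slack $\epsilon_0\ge0$, let $\hat{\mathcal H}=\{h\in\mathcal H:\hat R_0(h)\le\alpha+\epsilon_0/2\}$. We only consider problems whose population and empirical constraint sets are nonempty.

**Definition 1 (Baselines).** The classifiers $\hat h_T$ and $\hat h_S$ minimize $\hat R_T$ and $\hat R_S$ over $\hat{\mathcal H}$. Ties are broken arbitrarily, except that $\hat h_S$ does not use the target sample.

**Definition 2 (Perfect source).** The source is *perfect* if $h_S^*$ is unique, solves the target problem, and satisfies $\mathcal E(h)\le (R_S(h)-R_S(h_S^*))_+$ for all $h\in\mathcal H$. In the terms of [1], the transfer exponent and its coefficient equal 1, and $\tilde\Delta=0$.

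A *procedure* is any map, possibly randomized, from the three samples to $\mathcal H$.

**Definition 3.** For $A\ge1$, let $\beta(A)$ be the infimum of all $\beta$ such that, for every class satisfying Assumption 1, some procedure satisfies (1) for all $(\mu_0,\mu_S,\mu_T)$.

Throughout, $c_0,c_1,\dots$ and $K,K_0,K_1,\dots$ are positive universal constants.

## 4 Main Theoretical Results

### 4.1 Lower Bound on the Generalization Error

The following theorem gives two families of targets. One baseline solves each family, but no procedure solves both.

**Theorem 1.** *Let $L\ge1$ and $KL^3\le d\le n$. In either case of Assumption 1, there are a class $\mathcal H$, distributions $\mu_0,\mu_S$, and families $\mathcal P_S,\mathcal P_T$ of target distributions with these properties.*

1. *For $\mu_T\in\mathcal P_S$, the source is perfect and $\mathcal E(\hat h_S)=0$ surely.*
2. *For $\mu_T\in\mathcal P_T$, we have $\mathbb P(\mathcal E(\hat h_T)=0)\ge1-e^{-L}$ and $\mathbb E\,\mathcal E(\hat h_T)\le e^{-L}C\kappa$.*
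3. *Every procedure $\hat h$ satisfies*
$$
\max_{\mu_T\in\mathcal P_S\cup\mathcal P_T}\ \mathbb P\left(\mathcal E(\hat h)\ge\frac{c_1C}{L^{3/2}}\sqrt{\frac dn}\right)\ge\frac14 .
$$

*Item 3 holds even if the procedure knows $\mu_0$ and $\mu_S$ and receives $\lfloor n/d\rfloor$ more target outliers than $\hat h_T$.*

**Remark 1.** In case (a) the constructed hypotheses take only the values $\pm v$. Their surrogate error is an affine function of their 0-1 error, so the theorem also holds for the 0-1 loss. All hypotheses satisfy the Type-I constraint, so neither $n_0$ nor the slack affects the bound.

### 4.2 Transfer Learning Procedure

Let $\mathcal F=\hat{\mathcal H}$ in case (a). In case (b) all errors are affine in the voting weights, and the feasible weights form a simplex cut by a halfspace. There we let $\mathcal F$ consist of the hypotheses at the vertices of this polytope. Each edge of the simplex creates at most one new vertex, so $|\mathcal F|\le e^{2d}$ in both cases.

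> **Procedure with parameter $m$.**
>
> **Step 1)** Let $\tilde h$ minimize over $\mathcal F$ the empirical error on the first $n-m$ target outliers, with a fixed tie-breaking rule.
>
> **Step 2)** Return whichever of $\tilde h$ and $\hat h_S$ has the smaller empirical error on the last $m$ target outliers.

This is ordinary hold-out selection. The difficulty is to compare $\tilde h$ with $\hat h_T$, since we assume no stability or margin condition. The next proposition shows that high confidence can replace such conditions.

**Proposition 1.** *Let Assumption 1 hold, with $1\le L\le d\le n$ and $1\le m\le n/2$. If $\varepsilon\ge0$ and $\mathbb P(\mathcal E(\hat h_T)>\varepsilon)\le e^{-L}$, then*

$$
\mathbb E\,\mathcal E(\tilde h)\le\varepsilon+\mathbb E\,\mathcal E(\hat h_T)+300\,C\left(\kappa^2\sqrt{\frac mL}+\kappa^{3/2}+\kappa e^{-L/4}\right).
$$

### 4.3 Upper Bound on the Generalization Error

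**Theorem 2.** *Let Assumption 1 hold, with $d\ge16$ and $1\le L\le\min\{d,n/d\}$. With $m=\lceil\sqrt L\,n/d\rceil$, the procedure returns $\hat h\in\hat{\mathcal H}$ such that, for all distributions,*

$$
\mathbb E\,\mathcal E(\hat h)\le\min\big\{2e^L\,\mathbb E\,\mathcal E(\hat h_T),\ \mathbb E\,\mathcal E(\hat h_S)\big\}+\frac{c_2C}{L^{1/4}}\sqrt{\frac dn}.
$$

Since $\hat h\in\hat{\mathcal H}$, the Type-I guarantee of [1] applies to it unchanged. The two theorems answer our question.

**Corollary 1.** *If $A\ge1$ and $K_1\log^3(eA)\le d\le n/\log(eA)$, then*

$$
\frac{c_3C}{\log^{3/2}(eA)}\sqrt{\frac dn}\ \le\ \beta(A)\ \le\ \frac{c_4C}{\log^{1/4}(eA)}\sqrt{\frac dn}.
$$

**Remark 2.** As in [1], procedures return an element of $\mathcal H$. Theorem 1 makes no claim about outputs outside the class, or about convex hulls under a strictly convex loss.

## 5 Consequences for Transfer Learning Algorithms

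**1) Adaptive procedures suffer negative transfer.** On $\mathcal P_S$, Theorem 1 of [1] bounds the excess error of its procedure by $O(n_S^{-1/2})$ with probability $1-3\delta$. Take $\delta<1/12$ and $n_S$ large. The failure in our Theorem 1 must then occur in $\mathcal P_T$. The same reasoning applies to every procedure that is uniformly consistent under a perfect source as $n_S\to\infty$.

For example, take $L=10\log n$ and $KL^3\le d\le n$. There is a problem on which ignoring the source yields an optimal detector with probability $1-n^{-10}$, while the adaptive procedure has excess error of order at least $\sqrt{d/(n\log^3n)}$ with probability $1/4$.

**2) No choice of tolerance avoids this.** Theorem 1 applies to TLNP with any constant in place of $0.5$, and to the variance-based version in [1]. Their good empirical performance against both baselines must therefore depend on the models or the data. It cannot follow from a complexity bound alone.

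**3) Reusing training points cannot replace validation points.** Suppose a procedure has $m\le n/K_1$ more target outliers than $\hat h_T$, and $K_1\le d\le n$. Apply Theorem 1 with $\min\{d,n/m\}$ in place of $d$ and argue as in Corollary 1. With $A=1$, the remainder is at least of order $C\min\{\sqrt{d/n},m^{-1/2}\}$. Either ignoring the source or plain validation attains this order.

## References

[1] M. M. Kalan, E. J. Neugut, S. Kpotufe. Transfer Neyman-Pearson algorithm for outlier detection. arXiv:2501.01525.

[2] M. M. Kalan, S. Kpotufe. Tight rates in supervised outlier transfer learning. *ICLR*, 2024.

[3] M. M. Kalan, Y. Deng, E. J. Neugut, S. Kpotufe. Neyman-Pearson classification under both null and alternative distributions shift. arXiv:2511.06641.

[4] S. Hanneke, S. Kpotufe. On the value of target data in transfer learning. *NeurIPS*, 2019.

[5] S. Hanneke, S. Kpotufe. Help me help you: the aggregate value of source and target data in transfer learning. arXiv:2408.16189.

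[6] Z. Wang, Z. Dai, B. Póczos, J. Carbonell. Characterizing and avoiding negative transfer. *CVPR*, 2019.

[7] S. Hanneke, S. Kpotufe. A no-free-lunch theorem for multitask learning. arXiv:2006.15785.

[8] S. Hanneke, S. Kpotufe, Y. Mahdaviyeh. Limits of model selection under transfer learning. arXiv:2305.00152.

[9] Y. Zhou. Black-box assisted regression: phase transitions and minimax optimality. arXiv:2606.25743.

[10] M. Gastpar, I. Nachum, J. Shafer, T. Weinberger. Which algorithms have tight generalization bounds? arXiv:2410.01969.

[11] Y. Luo, R. F. Barber. The limits of assumption-free tests for algorithm performance. arXiv:2402.07388.

[12] I. Nachum, R. Urbanke, T. Weinberger. The structure of cross-validation error: stability, covariance, and minimax limits. arXiv:2511.03554.

[13] Yu. I. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics*, 1997.

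[14] D. Donoho, J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics*, 2004.

[15] W.-K. Mak, D. P. Morton, R. K. Wood. Monte Carlo bounding techniques for determining solution quality in stochastic programs. *Operations Research Letters*, 1999.

[16] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

## Appendix A: Proof of Theorem 1

We hide a sparse set of good features among many ordinary ones. On the order of $L$ good features lead the empirical ranking, and the ordinary features mask the rest. Making the good features slightly worse but more numerous leaves the data almost unchanged. The feature preferred by the source lies between the two quality levels.

We will choose $K_0\ge7$ first, and then $K\ge9K_0^2$. Set

$$
M=K_0L,\qquad u=\frac\kappa M,\qquad a=\frac{u}{100\sqrt M},\qquad u'=u+2a,\qquad N=\big\lceil2\sqrt d\,\cosh^n\kappa\big\rceil .
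$$

Then $u'\le2u\le2\kappa/7$ and $\kappa\le1$. We use $e^{t^2/3}\le\cosh t\le e^{t^2/2}$ for $t\in[0,1]$. In particular, $N+1\le4\sqrt d\,e^{d/2}\le e^d$.

**Part 1) Construction.** Let $\mathcal X=\{-1,1\}^{N+1}$ and $h_i(x)=vx_i$ for $0\le i\le N$. Let $\mathcal H$ be this set in case (a), and its convex hull in case (b). Every $h\in\mathcal H$ is uniquely $\sum_i\theta_ih_i$ for a probability vector $\theta$.

Let $\mu_0$ be the point mass at $(-1,\dots,-1)$, so every hypothesis is feasible. Let $\mu_S$ be the point mass at $(1,-1,\dots,-1)$.

Under $\mu_T$ the coordinates are independent, and coordinate $i$ equals $x\in\{-1,1\}$ with probability $e^{-t_ix}/(2\cosh t_i)$. With $\Gamma=(\varphi(v)-\varphi(-v))/2\in[C/4,C/2]$, we have in both cases

$$
R_T(h)=\text{const}+\Gamma\sum_i\theta_i\tanh t_i,\qquad R_S(h)-R_S(h_0)=2\Gamma(1-\theta_0). \tag{2}
$$

We always take $t_0=u+a$. For $t\in\{u,u'\}$, the prior $\Pi_t$ makes each $i\ge1$ independently *special* with probability

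$$
\pi_t=\sqrt d\,\cosh^n(t)/N\le1/2 .
$$

Special coordinates have $t_i=t$. The other coordinates $i\ge1$ are *ordinary* and have $t_i=\kappa$.

Consider a target sample of size $k=n+j$, where $0\le j\le\kappa^{-2}$. Let $S_i$ be the sum of coordinate $i$ over the sample. Let $Q_k$ be the mass function of a sum of $k$ fair signs. By Stirling's formula, $Q_k(s)\le k^{-1/2}$ for all $s$, and $Q_k(s)\ge c_0k^{-1/2}$ when $|s|\le\sqrt k$ and $s\equiv k\pmod2$.

If $t_i=t$, then $S_i$ has mass function $f_t(s)=Q_k(s)e^{-ts}/\cosh^kt$. Define

$$
w_t(s)=\sqrt d\,\cosh^n(t)f_t(s)=\sqrt d\,Q_k(s)\,e^{-ts}(\cosh t)^{-j}.
$$

For $0\le t\le\kappa$,

$$
\sqrt d\,Q_k(s)\le\kappa,\qquad e^{-1/2}\le(\cosh t)^{-j}\le1. \tag{3}
$$

**Part 2) The family $\mathcal P_S$.** Let $\mathcal P_S$ be the support of $\Pi_{u'}$. There $t_0<t_i$ for all $i\ge1$. By (2), $h_0$ is the unique optimum for both source and target, $\hat h_S=h_0$, and

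$$
\mathcal E(h)\le\Gamma(1-\theta_0)\le R_S(h)-R_S(h_0).
$$

This proves item 1.

**Part 3) The family $\mathcal P_T$.** Take $k=n$ and draw $\mu_T$ from $\Pi_u$. Let $B$ be the event that $\{i\ge0:S_i\ge1/u\}$ is nonempty and contains only special coordinates. The empirical error is $\text{const}-(\Gamma/n)\sum_i\theta_iS_i$. On $B$, every empirical minimizer is therefore supported on special coordinates, and is optimal by (2). The event can fail in three ways.

First, no special coordinate may reach $1/u$. The interval $[1/u,3/u]$ contains at least $1/(2u)$ integers of the parity of $n$. Also $3/u\le\sqrt n$, because $d\ge9M^2$. The expected number of special coordinates that reach $1/u$ is thus

$$
\sum_{s\ge1/u}w_u(s)\ge\frac{c_0\kappa e^{-3}}{2u}=\frac{c_0e^{-3}M}{2}.
$$

By independence, none does so with probability at most $\exp(-c_0e^{-3}M/2)$.

Second, an ordinary coordinate may reach $1/u$. Since $N\le3\sqrt d\cosh^n\kappa$, this has probability at most

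$$
3\sum_{s\ge1/u}w_\kappa(s)\le\frac{3\kappa e^{-M}}{1-e^{-\kappa}}\le6e^{-M}.
$$

Third, coordinate 0 may reach $1/u$. This has probability at most

$$
\sum_{s\ge0}f_{t_0}(s)\le\cosh^{-n}u\le\exp\big(-d/(3M^2)\big).
$$

Choose $K_0$ so that the first two bounds sum to at most $e^{-L}/16$ for all $L\ge1$. Since $d/M^2\ge KL/K_0^2$, we can then choose $K$ so that the third is at most $e^{-L}/16$. The prior average of $\mathbb P(B^c)$ is now at most $e^{-L}/8$.

Let $\mathcal P_T$ consist of the targets in the support of $\Pi_u$ with $\mathbb P(B^c)\le e^{-L}$. Markov's inequality gives $\Pi_u(\mathcal P_T)\ge7/8$. Each member of $\mathcal P_T$ has a special coordinate. By (2), $\mathcal E(h)\le C\kappa$ for every $h$, so item 2 follows.

**Part 4) The priors are hard to distinguish.** Now take $j=\lfloor n/d\rfloor$. For $i\ge1$, let $p$ and $q$ be the mass functions of $S_i$ under $\Pi_u$ and $\Pi_{u'}$. Then

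$$
N(p-q)=w_u-w_{u'}+N(\pi_{u'}-\pi_u)f_\kappa,\qquad Np\ge w_u+\tfrac N2f_\kappa\ge w_u+w_\kappa .
$$

Summing over the support of $Q_k$, we obtain

$$
N\chi^2(q\|p)\le2\sum_s\frac{(w_u(s)-w_{u'}(s))^2}{w_u(s)+w_\kappa(s)}+4N\pi_{u'}^2. \tag{4}
$$

For $t\in[u,u']$ we have $j\tanh t\le2u/\kappa^2\le1/u$, and hence

$$
|\partial_tw_t(s)|=|s+j\tanh t|\,w_t(s)\le u^{-1}(1+u|s|)\,w_t(s).
$$

We bound $w_t$ and the denominator in (4) according to the sign of $s$.

- If $s\ge0$, then $w_t(s)\le\sqrt d\,Q_k(s)e^{-us}$ and $w_u(s)\ge e^{-1/2}\sqrt d\,Q_k(s)e^{-us}$.
- If $s<0$, then $w_t(s)\le\sqrt d\,Q_k(s)e^{2u|s|}$ and $w_\kappa(s)\ge e^{-1/2}\sqrt d\,Q_k(s)e^{5u|s|}$.

By the mean value theorem and (3), each summand in (4) is at most

$$
4\sqrt e\,\kappa\,(a/u)^2(1+u|s|)^2e^{-u|s|}.
$$

Now $(1+x)^2e^{-x}\le4e^{-x/2}$ for $x\ge0$, and $\sum_{s\in\mathbb Z}e^{-u|s|/2}\le5/u$. The first term of (4) is therefore at most $160\sqrt e\,M(a/u)^2<0.03$. The second is at most

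$$
2\sqrt d\,\frac{\cosh^{2n}(2u)}{\cosh^n\kappa}\le2\sqrt d\,\exp\Big(\frac{4d}{M^2}-\frac d3\Big)\le2\sqrt d\,e^{-d/4}<0.09 .
$$

Let $\mathbb P_u$ and $\mathbb P_{u'}$ be the laws of the data averaged over the two priors. Under either law the columns of the target sample are independent, and a column is uniform given its sum. Column 0 and the other two samples have the same distribution under both laws. Therefore

$$
\mathrm{KL}(\mathbb P_{u'}\|\mathbb P_u)=N\,\mathrm{KL}(q\|p)\le N\chi^2(q\|p)\le1/8 .
$$

By Pinsker's inequality, their total variation distance is at most $1/4$.

**Part 5) Conclusion.** On $[0,2/7]$ we have $\tanh'\ge1/2$. By (2),

$$
\mathcal E(h)\ge\Gamma a(1-\theta_0)/2\ \text{ on }\mathcal P_S,\qquad\mathcal E(h)\ge\Gamma a\theta_0/2\ \text{ on }\mathcal P_T .
$$

Let $\hat\theta_0$ be the weight that the procedure puts on $h_0$. If $\mathbb P_{u'}(\hat\theta_0\le1/2)\ge1/4$, some member of $\mathcal P_S$ has $\mathcal E(\hat h)\ge\Gamma a/4$ with probability at least $1/4$.

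Otherwise Part 4 gives $\mathbb P_u(\hat\theta_0>1/2)\ge1/2$. Since $\Pi_u(\mathcal P_T)\ge7/8$, some member of $\mathcal P_T$ then has $\mathcal E(\hat h)\ge\Gamma a/4$ with probability at least $3/8$.

Finally, $\Gamma a/4\ge C\kappa/(1600M^{3/2})$, which proves item 3. $\square$

## Appendix B: Proof of Proposition 1

The idea is that a poor $\tilde h$ could be kept ahead of every good hypothesis by a small change in the law of the last $m$ points. This would make $\hat h_T$ fail more often than assumed.

Divide all Type-II losses and $\varepsilon$ by $C$, so that $\ell_h(x)=\varphi(-h(x))/C\in[0,1]$. Write $\mu=\mu_T$, $\mu f=\int f\,d\mu$ and $n'=n-m\ge n/2$. Let $X_1,\dots,X_n$ be the target sample. Let $\mathcal D$ consist of the normal sample and $X_1,\dots,X_{n'}$. Put

$$
W=\max_{h\in\mathcal F}\Big|\mu\ell_h-\frac1{n'}\sum_{i\le n'}\ell_h(X_i)\Big|.
$$

Given the normal sample, Hoeffding's inequality yields $\mathbb P(W>t)\le2e^{2d-nt^2}$. Hence $\mathbb EW^2\le4\kappa^2$. Since $\min_{\mathcal F}R_T\le R_T(\hat h_T)$, we always have

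$$
\mathcal E(\tilde h)\le\mathcal E(\hat h_T)+2W. \tag{5}
$$

**Part 1) A direction that separates a poor hypothesis from all good ones.** Let $\mathcal G=\{g\in\mathcal F:\mathcal E(g)\le\varepsilon\}$. This set depends on the data only through the normal sample.

Suppose $\mathcal G\neq\emptyset$ and $h\in\mathcal F\setminus\mathcal G$. Let $\psi_h$ have the least $\mu$-variance in the convex hull of $\{\ell_h-\ell_g:g\in\mathcal G\}$, and call that variance $\sigma_h^2$. Then

$$
|\psi_h|\le1,\qquad\mu\psi_h\ge\mathcal E(h)-\varepsilon,\qquad\mathrm{Cov}_\mu(\psi_h,\ell_h-\ell_g)\ge\sigma_h^2\quad\text{for all }g\in\mathcal G. \tag{6}
$$

The last inequality is the first-order condition for the minimum.

By Bernstein's inequality, $\mu\psi_h$ exceeds its empirical mean on $X_1,\dots,X_{n'}$ by more than $\sigma_h\sqrt{2x/n'}+2x/(3n')$ with probability at most $e^{-x}$. For $h=\tilde h$ that empirical mean is nonpositive. Take $x=3d$ and a union bound over $\mathcal F$. On an event $U$ of probability at least $1-e^{-d}$,

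$$
\mathcal E(\tilde h)\le\varepsilon+4\kappa\sigma_{\tilde h}+4\kappa^2\qquad\text{whenever }\mathcal G\ne\emptyset\text{ and }\tilde h\notin\mathcal G. \tag{7}
$$

**Part 2) Fresh points leave $\tilde h$ only slightly behind.** Put $y_g=\ell_{\tilde h}-\ell_g$. For an auxiliary independent sample $Z_1,\dots,Z_{4m}$ from $\mu$, define

$$
\Lambda=\max_{g\in\mathcal F}\Big\{\sum_{i\le n'}y_g(X_i)+\sum_{i\le4m}y_g(Z_i)\Big\}\ge0,\qquad\lambda=\frac1m\,\mathbb E[\Lambda\mid\mathcal D].
$$

Condition on the normal sample, and let $e_k$ be the expected minimum over $\mathcal F$ of the empirical error on $k$ points. The empirical error on $k+1$ points is the average of its leave-one-out versions, so $e_{k+1}\ge e_k$. It follows that

$$
\mathbb E\Lambda=n'e_{n'}+4m\,\mathbb ER_T(\tilde h)-(n'+4m)e_{n'+4m}\le4m\big(\mathbb ER_T(\tilde h)-e_{n'}\big)\le4m\,\mathbb EW.
$$

Averaging over the normal sample gives

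$$
\mathbb E\lambda\le8\kappa. \tag{8}
$$

**Part 3) Change of measure.** Let $p=\mathbb P(\mathcal E(\hat h_T)>\varepsilon\mid\mathcal D)$. Fix $\mathcal D$ with $p<e^{-L/2}/4$. Then $\mathcal G\ne\emptyset$, since otherwise every element of $\hat{\mathcal H}$ would have excess error above $\varepsilon$.

Suppose $\tilde h\notin\mathcal G$, and write $\psi=\psi_{\tilde h}$ and $\sigma=\sigma_{\tilde h}$. We claim that

$$
\sigma\le\sqrt{12\lambda}+9\lambda\sqrt{m/L}. \tag{9}
$$

We may assume $\sigma>0$. Let $\tau=\min\{1/2,\ \sigma^{-1}\sqrt{L/(2m)}\}$, and define probability measures

$$
d\nu=\big(1-\tau(\psi-\mu\psi)\big)\,d\mu,\qquad d\nu'=\big(1+\tau(\psi-\mu\psi)\big)\,d\mu .
$$

Their average is $\mu$. For $g\in\mathcal G$ we have $\mu y_g\ge0$, and (6) gives

$$
\nu y_g=\mu y_g-s_g,\qquad\nu'y_g=\mu y_g+s_g,\qquad s_g:=\tau\,\mathrm{Cov}_\mu(\psi,y_g)\ge\tau\sigma^2 .
$$

Let $V$ be the set of continuations on which $\tilde h$ strictly beats every good hypothesis:

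$$
V=\Big\{z\in\mathcal X^m:\ \sum_{i\le n'}y_g(X_i)+\sum_{i\le m}y_g(z_i)<0\ \text{ for all }g\in\mathcal G\Big\}.
$$

If the last $m$ target points lie in $V$, no element of $\mathcal G$ minimizes $\hat R_T$, so $\mathcal E(\hat h_T)>\varepsilon$. In case (b) this holds because every minimizer is a mixture of minimizing vertices. Thus $\mu^m(V)\le p$. By the Cauchy-Schwarz inequality,

$$
\nu^m(V)^2\le\mu^m(V)\,(1+\tau^2\sigma^2)^m\le p\,e^{L/2}<1/4. \tag{10}
$$

Now generate each $Z_i$ by tossing a fair coin, drawing from $\nu$ on heads and from $\nu'$ on tails. Let $J$ be the number of heads. By symmetry and Chebyshev's inequality,

$$
\mathbb P(m\le J\le2m)\ge\frac12-\frac{m}{2(m+1)^2}\ge\frac38 .
$$

Fix coins with $m\le J\le2m$, and let $z$ be the first $m$ points drawn on heads. By (10), $z\notin V$ with probability at least $1/2$. For such $z$, choose $g\in\mathcal G$ that violates the inequality defining $V$. Given the coins and $z$, the sum of $y_g$ over the other $3m$ points has mean

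$$
(J-m)\,\nu y_g+(4m-J)\,\nu'y_g=3m\,\mu y_g+(5m-2J)s_g\ge m\tau\sigma^2 .
$$

The conditional mean of $\Lambda$ is therefore at least $m\tau\sigma^2$. Since $\Lambda\ge0$ always, we get $\lambda\ge\frac3{16}\tau\sigma^2$, and so $\tau\sigma^2\le6\lambda$. The two possible values of $\tau$ give the two terms of (9).

**Part 4) Conclusion.** Let $O=U\cap\{p<e^{-L/2}/4\}$. Since $\mathbb Ep\le e^{-L}$ and $L\le d$, Markov's inequality gives $\mathbb P(O^c)\le5e^{-L/2}$. On $O$, (7) and (9) yield

$$
\mathcal E(\tilde h)\le\varepsilon+4\kappa\sqrt{12\lambda}+36\kappa\lambda\sqrt{m/L}+4\kappa^2,
$$

and this is trivial when $\tilde h\in\mathcal G$. On $O^c$ we use (5). Taking expectations, and applying (8) with the Jensen and Cauchy-Schwarz inequalities,

$$
\mathbb E\,\mathcal E(\tilde h)\le\varepsilon+40\kappa^{3/2}+288\kappa^2\sqrt{m/L}+4\kappa^2+\mathbb E\,\mathcal E(\hat h_T)+9\kappa e^{-L/4}.
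$$

Since $\kappa\le1$, the proposition follows. $\square$

## Appendix C: Proof of Theorem 2

The assumptions give $\sqrt L/\kappa^2\le m\le2\sqrt L/\kappa^2\le n/2$. By Markov's inequality, Proposition 1 applies with $\varepsilon=e^L\,\mathbb E\,\mathcal E(\hat h_T)$. Since $L\le\kappa^{-2}$, each of its three remainder terms in parentheses is at most $\sqrt2\,\kappa L^{-1/4}$. Hence

$$
\mathbb E\,\mathcal E(\tilde h)\le2e^L\,\mathbb E\,\mathcal E(\hat h_T)+1300\,C\kappa L^{-1/4}.
$$

The last $m$ target points are independent of $(\tilde h,\hat h_S)$. Let $\xi$ be the error with which they estimate $R_T(\tilde h)-R_T(\hat h_S)$. Step 2 ensures

$$
\mathcal E(\hat h)\le\min\{\mathcal E(\tilde h),\mathcal E(\hat h_S)\}+|\xi|,\qquad\mathbb E|\xi|\le C/\sqrt m\le C\kappa L^{-1/4}.
$$

Taking expectations completes the proof. $\square$

## Appendix D: Proof of Corollary 1

**Part 1) Lower bound.** Let $L=K_2\log(eA)$, where $K_2\ge2$ is large enough that $e^{-x/2}\le c_1x^{-3/2}/8$ for all $x\ge K_2$. Take $K_1=KK_2^3$, so that Theorem 1 applies. On both of its families, the better baseline has expected excess error at most $e^{-L}C\kappa$. Since $A\le e^{L/2}$, any procedure satisfying (1) has

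$$
\beta\ge C\kappa\Big(\frac{c_1}{4L^{3/2}}-Ae^{-L}\Big)\ge\frac{c_1C\kappa}{8L^{3/2}}.
$$

**Part 2) Upper bound.** If $A\ge2e$, apply Theorem 2 with $L=\log(A/2)\ge\frac13\log(eA)$. If $A<2e$, return $\hat h_T$. Since $\hat h_S\in\hat{\mathcal H}$,

$$
\mathcal E(\hat h_T)\le\mathcal E(\hat h_S)+2\max_{\mathcal F}|R_T-\hat R_T|.
$$

The last term has mean at most $4C\kappa$, by the Hoeffding bound in Appendix B. $\square$
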